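# A Sharp Communication Threshold for Noiseless Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a unit-norm $s$-sparse vector in $\mathbb R^N$ when every node of a network holds $M$ noiseless Gaussian observations. Existing communication and memory lower bounds for sparse regression rely on observation noise and vanish without it. We determine the noiseless communication complexity up to factors polynomial in $s$ and $\log N$, allowing arbitrarily many nodes and rounds. If $M\ge s$, then $O(s\log N)$ bits suffice. If $M\le s-1$, the complexity is the reciprocal of the power of an explicit Gaussian correlation test. It equals $N^{\sqrt s/(\sqrt s+1)+o(1)}$ for every fixed $s\ge2$, and $N^{1+o(1)}$ when $s\to\infty$ with $s=N^{o(1)}$. Removing one observation per node therefore increases the communication exponentially. We also prove that, for every $s\ge 2$, the product of the passes, samples and memory of a streaming learner is at least $N/\mathrm{polylog}(N)$.

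## I. Introduction

A sparse signal can be learned from few observations and described with few bits. Each observation, however, comes with $N$ covariates. It is natural to ask whether a learner must store or transmit an amount of information comparable to $N$. With sufficiently noisy observations, this cost is known to be unavoidable [1], [2]. Those bounds scale with the noise variance and say nothing about clean observations.

The clean case needs a different argument. One exact equation excludes almost every signal, so the data distributions of different signals are mutually singular. Moreover, the lower bound is false once a node has enough equations to find the signal alone. A proof must therefore distinguish a node that is just able to identify the signal from one that is a single equation short.

We give such a proof. The contributions are as follows.

- We locate the threshold exactly. Communication is logarithmic in $N$ for $M\ge s$ and polynomial in $N$ for $M\le s-1$.
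- Below the threshold, we give upper and lower bounds that match up to $\mathrm{poly}(s,\log N)$. They determine the exponent of $N$ for every fixed sparsity.
- We prove a memory–sample tradeoff for noiseless sparse regression that is tight up to logarithms for every fixed $s\ge2$.
- We reduce these lower bounds to one property of the local posterior: no coordinate is likely to belong to the support. The reduction allows singular data distributions.

### A. System Model

Node $l=1,2,\ldots$ holds $(\mathbf A_l,\mathbf y_l)$, where
$$\mathbf y_l=\mathbf A_l\mathbf x,\qquad \mathbf A_l\in\mathbb R^{M\times N}.$$

**Assumption 1.** The signal satisfies $\|\mathbf x\|_0\le s$ and $\|\mathbf x\|=1$. All entries of all matrices are independent standard Gaussians.

**Assumption 2.** The nodes communicate through a public board. At each step, the content of the board determines which node writes the next bit. That bit is a measurable function of the board, the node's data, and public or private randomness. The estimate $\hat{\mathbf x}$ is computed from the final board, called the transcript.

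This is the standard blackboard model. It includes every protocol with a fixed schedule on any network. Local computation is unrestricted.

For $0<\epsilon\le1/2$, let $C_\epsilon(N,s,M)$ be the least worst-case number of bits in a protocol that achieves
$$\Pr(\|\hat{\mathbf x}-\mathbf x\|\le\epsilon)\ge 2/3\quad\text{for every admissible }\mathbf x.\tag{1}$$

A *streaming learner* makes $p$ passes over $n$ observations. It sees one observation at a time, with unlimited precision, and keeps $b$ bits between observations. Its estimate is computed from its final state.

### B. Literature Review

Communication lower bounds for statistical estimation were developed in [2]–[4]. For sparse regression, Braverman et al. [2] bound the product of communication and squared error from below by a multiple of the noise variance. Steinhardt and Duchi [1] prove a memory–sample tradeoff for sparse regression, again through the noise. These two works are the closest to ours. Related tradeoffs are known for weak correlations [5], planted structures [6], and sparse non-Gaussian component analysis [7].

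Lower bounds with little or no noise concern other problems. Kol, Raz and Tal [8] treat sparse parities, whose labels are single bits. Sharan, Sidford and Valiant [9] and Dagan, Kur and Shamir [10] treat dense linear problems. The recent preprint [11] shows that dense noiseless regression with $O(N^2)$ memory needs $\Omega(N\log(1/\epsilon))$ observations. These results do not measure the cost of finding a small support from real-valued labels. To our knowledge, no lower bound polynomial in $N$ was known under Assumption 1 for fixed $s$.

On the algorithmic side, the methods of [12], [13] transmit $N$-dimensional vectors and assume that a node has many more than $s$ observations. Steinhardt, Valiant and Wager [14] learn sparse vectors with small memory at the price of more samples. Fonseca and Nadler [15] save communication by letting nodes report only coordinates that pass a high threshold. Our protocol combines this reporting idea with matching pursuit [16]. Identification of a sparse vector from $s+1$ generic equations is classical, see for example [17]. Knowing its norm saves one equation.

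Our lower bound uses Marton's coupling [18] and Jayram's Hellinger inequality [19]. The latter was applied to estimation in [2]. We also use a truncated second moment calculation of the kind found in [20].

### C. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf a_j$ for column $j$ of $\mathbf A$, and $\mathbf A_{\mathcal S}$ for the columns in $\mathcal S$. Logarithms are natural. The positive constants $c,N_0$ and those in $O(\cdot)$ are universal, and $c$ may change between occurrences. Unless stated otherwise,
$$1\le M<s\le N^{1/3},$$
so $N\ge8$. We set
$$\kappa=\frac1{\sqrt s},\qquad \delta=\frac{\kappa}{16\log N},\qquad \Lambda=\log\frac N\epsilon .$$

For a $2\times2$ covariance matrix $\Sigma$, let $Q_\Sigma$ be the law of $M$ independent $\mathcal N(0,\Sigma)$ pairs. We write $Q_\rho$ when the variances are one and the correlation is $\rho$.

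**Definition 1.** The *column power* $\beta=\beta(N,s,M)$ is the largest power against $Q_\kappa$ of a possibly randomized test of $Q_0$ with level $1/N$.

By the Neyman–Pearson lemma, there is a set $\mathcal Z$ with $Q_0(\mathcal Z)=1/N$ and $Q_\kappa(\mathcal Z)=\beta$.

**Proposition 1.** We have
$$1\le N\beta\le\exp\left(2\sqrt{\frac{M\log N}{s}}+\frac{2\log N}{\sqrt s}\right).$$
For fixed $s$ and $M$, $\beta=N^{-\sqrt s/(\sqrt s+1)+o(1)}$.

We need three lemmas. The last two are known, and we include their short proofs for completeness.

**Lemma 1.** If $\Sigma,\Sigma'\succeq \mathbf I/4$ and $\|\Sigma-\Sigma'\|\le\delta$, then every event $\mathcal E$ satisfies
$$Q_{\Sigma'}(\mathcal E)\le4\max\{Q_\Sigma(\mathcal E),N^{-2}\}.$$

**Lemma 2** (Marton [18]). Let $\mu$ be a product probability measure on a finite product of Euclidean spaces, and let $\mu'\ll\mu$. There is a coupling of $X\sim\mu$ and $Y\sim\mu'$ such that
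$$\mathbb E\sum_j\left[\Pr(X_j\ne Y_j\mid X)^2+\Pr(X_j\ne Y_j\mid Y)^2\right]\le2\,\mathrm{KL}(\mu'\|\mu).$$

**Lemma 3** (Jayram [19]). Consider a deterministic protocol on $L$ nodes with independent inputs. Give each node a null and an alternative input law. Let $\psi_{\mathcal I}$ be the vector of square roots of transcript probabilities when exactly the nodes in $\mathcal I$ use their alternative laws. Then
$$\|\psi_{\{1,\ldots,L\}}-\psi_\emptyset\|^2\le4\sum_{l=1}^L\|\psi_{\{l\}}-\psi_\emptyset\|^2.$$

Section II presents the protocols, Section III the lower bounds, and Section IV the conclusion. All proofs are collected in Section V.

## II. Protocols for Noiseless Sparse Regression

### A. Local Recovery

When $M\ge s$, the first node searches over supports for a unit-norm $s$-sparse solution of its own equations. It writes the support and the rounded coefficients.

**Theorem 1** (Cost above the threshold). For $M\ge s$ and any $N\ge s$, we have $C_\epsilon(N,s,M)=O(s\Lambda)$.

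### B. Screened Matching Pursuit

When $M<s$, the nodes maintain a common sparse estimate. They search for a column that is correlated with the residual, and report only columns that pass the test $\mathcal Z$. Every step of Algorithm 1 uses fresh nodes, each of which first computes its residual $\mathbf r=\mathbf y-\mathbf A\hat{\mathbf x}$. For a sufficiently large constant $c$, put
$$n_1=\lceil cs\Lambda^3\rceil,\qquad n_2=\left\lceil \frac{c\Lambda}{\delta\beta}\right\rceil,\qquad n_3=\lceil cs\Lambda\rceil .$$

> **Algorithm 1: Screened matching pursuit**
>
> *Initialization:* $\hat{\mathbf x}\leftarrow\mathbf 0$.
>
> *Iteration,* repeated at most $J=\lceil4s\log(4/\epsilon)\rceil$ times:
>
> 1. *(Scale)* Each of $n_1$ nodes writes $r_1^2$. Let $\hat w^2$ be the average. Stop if $\hat w\le\epsilon/2$.
> 2. *(Screen)* Each of $n_2$ nodes draws $\lambda$ uniformly from $[-1,1]$ and independent standard Gaussian vectors $\mathbf g_j$. It nominates every $j$ for which
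> $$\left(\lambda\mathbf a_j+\sqrt{1-\lambda^2}\,\mathbf g_j,\ \mathbf r/\hat w\right)\in\mathcal Z .$$
> It writes the nominees not yet listed in this iteration, followed by an end mark.
> 3. *(Estimate)* Each of $n_3$ nodes writes $A_{1j}r_1$ for every nominee $j$. Let $\hat e_j$ be the average.
> 4. *(Update)* Choose a nominee maximizing $|\hat e_j|$, if there is one, and add $\hat e_j$ to $\hat x_j$.
>
> *Output:* $\hat{\mathbf x}$.

Every written real number is clipped to magnitude $(N/\epsilon)^c$ and rounded to a multiple of $\delta\epsilon^2/100$. It therefore takes $O(\Lambda)$ bits.

**Theorem 2** (Cost below the threshold). We have $C_\epsilon(N,s,M)=O(s^3\Lambda^5/\beta)$.

*Main Theoretical Result:* No protocol is substantially better. Theorems 2 and 4 give
$$\frac{c}{s^3\beta}\ \le\ C_\epsilon(N,s,M)\ \le\ O\!\left(\frac{s^3\Lambda^5}{\beta}\right).\tag{2}$$

### C. Discussions

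For fixed $\epsilon$, Theorem 1, Proposition 1 and (2) give the following communication costs.

| Sparsity | $1\le M\le s-1$ | $M\ge s$ |
|---|---|---|
| fixed $s\ge2$ | $N^{\sqrt s/(\sqrt s+1)+o(1)}$ | $O(\log N)$ |
| $s\to\infty$, $s=N^{o(1)}$ | $N^{1+o(1)}$ | $O(s\log N)$ |

In both rows, increasing $M$ from $1$ to $s-1$ leaves the exponent unchanged. The next observation reduces it to zero.

Below the threshold, a node can still examine all supports using exact arithmetic. By (2), this saves at most a factor $\mathrm{poly}(s,\log N)$ over testing one column at a time. The lower bounds also hold for noisy or quantized labels, because a node can degrade its own clean labels.

## III. Theoretical Analysis

### A. Bounds on the Local Likelihood

Let $P_{\mathbf x}$ be the law of one node's data. Under the null law $P_0$, the vector $\mathbf y\sim\mathcal N(0,\mathbf I_M)$ is independent of $\mathbf A$. We write $\mathbb E_0$ for expectations in which all nodes have the null law. The marginal of $\mathbf y$ is the same under $P_0$ and every $P_{\mathbf x}$.

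We use the following prior. Form $s$ disjoint blocks of $D=\lfloor N/s\rfloor$ indices, the first containing index 1. Draw the support $\mathcal S$ by choosing one index uniformly from each block. Independently, draw the nonzero coefficients $\mathbf u$ uniformly from
$$\mathcal U=\left\{\mathbf u\in\mathbb R^s:\ \|\mathbf u\|=1,\ \big||u_i|-\kappa\big|\le\delta\text{ for all }i\right\}.$$
The prior is symmetric under $\mathbf x\mapsto-\mathbf x$. Also, $1/(2s)\le u_i^2\le2/s$ and $D\ge\max\{s^2,N/(2s)\}$.

Let $P_{\mathcal S}$ be the average of $P_{\mathbf x}$ over $\mathbf u$ with the support fixed. Each $P_{\mathbf x}$ is singular with respect to $P_0$. The condition $M<s$ makes their average nonsingular.

**Lemma 4.** The law $P_{\mathcal S}$ has a density $f_{\mathcal S}(\mathbf y,\mathbf A_{\mathcal S})$ with respect to $P_0$. With $\eta=1/\log N$,
$$\mathbb E_0f_{\mathcal S}^{2-\eta}\le W:=(3200\log^4N)^s.$$

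Define the *inclusion weight* of index $j$ by
$$q_j=D^{1-s}\sum_{\mathcal S\ni j}f_{\mathcal S}.$$
Up to a factor common to all $j$, this is the posterior probability that $j\in\mathcal S$.

For a set of indices $\mathcal T$ and $\mathbf v\in\mathbb R^{\mathcal T}$ with $\|\mathbf v\|<1$, let $h_{\mathbf v}$ be the ratio at $\mathbf y$ of the densities of $\mathcal N(\mathbf A_{\mathcal T}\mathbf v,(1-\|\mathbf v\|^2)\mathbf I)$ and $\mathcal N(0,\mathbf I)$. For one column, $h_v=dQ_v/dQ_0$. The next lemma shows that large inclusion weights are essentially explained by one column.

**Lemma 5.** Let $N\ge N_0$, and let $B=B(\mathbf y)\ge B_{\min}>0$ be measurable. Then
$$\mathbb E_0(q_1-B)_+\le\frac1N+\sup_{||v|-\kappa|\le\delta}\mathbb E_0(h_v-B/2)_++\frac{V}{2B_{\min}},$$
where $V=cs/D+e^2W^2D^{1-s}$.

### B. A Bound for Arbitrary Protocols

Let $\mu$ be the law of a standard Gaussian $M\times N$ matrix $\mathbf G$. Under $P_{\mathbf x}$, the conditional law $P_{\mathbf x}^{\mathbf y}$ of $\mathbf A$ given $\mathbf y$ is that of
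$$\mathbf y\mathbf x^t+\mathbf G(\mathbf I-\mathbf x\mathbf x^t).$$
For almost every $\mathbf y$, its average over $\mathbf u$ has density $f_{\mathcal S}(\mathbf y,\cdot)$ with respect to $\mu$, for all $\mathcal S$. We consider only such $\mathbf y$.

The following lemma is the main step. It limits what any statement about a node's matrix can reveal about the signal.

**Lemma 6.** Fix $\mathbf y$, a number $B>0$, and a Borel set $\mathcal E$ of matrices with $\mu(\mathcal E)>0$. Put
$$r(\mathbf x)=\frac{P_{\mathbf x}^{\mathbf y}(\mathcal E)}{\mu(\mathcal E)},\qquad R=\frac1D\sum_j(q_j-B)_+ .$$
Then, averaging over the prior,
$$\mathbb E_{\mathbf x}\big(\sqrt{r(\mathbf x)}-1\big)^2\le\frac{2sB}{D}\log\frac1{\mu(\mathcal E)}+2\,\mathbb E_\mu[R\mid\mathcal E]+2\,\mathbb E_\mu R .$$

The proof couples a matrix conditioned on $\mathcal E$ with an unconditioned one. A support that avoids the columns where they differ contributes equally for both matrices, however irregular its likelihood is. The other supports are controlled by the inclusion weights.

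**Theorem 3** (Bound for arbitrary protocols). Suppose a deterministic protocol on $L$ nodes achieves $\|\hat{\mathbf x}-\mathbf x\|\le1/2$ with probability at least $2/3$ under the prior. Let $b_l$ be the number of bits written by node $l$. For every bounded, positive, measurable function $B(\mathbf y)$,
$$\frac1{36}\le\frac{6s}D\sum_{l=1}^L\mathbb E_0[B(\mathbf y_l)\,b_l]+16Ls\,\mathbb E_0(q_1-B)_+ .$$

### C. Bounds on Communication and Memory

A constant $B$ gives the lower bound in (2).

**Theorem 4** (Bound on communication). We have $C_\epsilon(N,s,M)\ge c/(s^3\beta)$.

A streaming learner cannot keep extra bits when it meets an unusually informative observation. Letting $B$ depend on $\mathbf y$ exploits this restriction.

**Theorem 5** (Bound on memory). For any $2\le s\le N$, a streaming learner that satisfies (1) must have
$$p\,n\,b\ge\frac{cN}{\log^9N}.$$

Thus a learner cannot have passes, samples and memory all polylogarithmic in $N$, even for a noiseless two-sparse signal.

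Theorem 5 is tight up to $\mathrm{poly}(s,\Lambda)$. Omit the screening step of Algorithm 1 and estimate all coordinates in groups of size $\Theta(b/\Lambda)$, keeping the best coordinate seen so far. For $cs\Lambda\le b\le N$, this gives a one-pass learner with $nb\le N\,\mathrm{poly}(s,\Lambda)$.

## IV. Conclusion

Noise is not needed for the communication and memory costs of sparse regression to grow polynomially with the dimension. For clean Gaussian observations, the communication cost disappears exactly when one node can identify the signal alone.

Two questions remain. Our bounds leave a polynomial gap in $s$, so they do not determine the exponent when $s$ is a power of $N$. Also, the exact position of the threshold uses the known norm. If the norm is unknown, the lower bounds still hold for $M\le s-1$ and local identification works for $M\ge s+1$, but we do not settle $M=s$.

## V. Theoretical Proofs

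We use the following Gaussian integral. If $h$ is the density of $\mathcal N(0,1+z)$ relative to $\mathcal N(0,1)$, then for $\theta>0$ and $\theta z<1$,
$$\mathbb E_{\mathcal N(0,1)}h^{1+\theta}=(1+z)^{-\theta/2}(1-\theta z)^{-1/2}.\tag{3}$$

### A. Proof of Proposition 1

A test that ignores the data gives $\beta\ge1/N$. The normalized sum and difference of a pair under $Q_\kappa$ are independent, with variances $1\pm\kappa$. Hölder's inequality and (3) give, for $0<\theta<\sqrt s$,
$$\beta\le N^{-\theta/(1+\theta)}\left[(1-\kappa^2)^{-\theta/2}(1-\theta^2\kappa^2)^{-1/2}\right]^{M/(1+\theta)}.\tag{4}$$
For $\theta^2\le s/2$, the bracket is at most $e^{(\theta+\theta^2)/s}$. Hence $N\beta\le\exp(\theta^{-1}\log N+\theta M/s)$. The choice $\theta=\min\{\sqrt{s/2},\sqrt{(s/M)\log N}\}$ proves the first claim.

For fixed $s$ and $M$, take $\theta$ arbitrarily close to $\sqrt s$ in (4). This gives $\beta\le N^{-1/(1+\kappa)+o(1)}$. Conversely, reject when the normalized sum of the first pair exceeds its upper $1/N$ quantile under $Q_0$. That quantile is $(1+o(1))\sqrt{2\log N}$, so the test has power $N^{-1/(1+\kappa)+o(1)}$. ∎

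### B. Proof of Lemma 1

After a linear change of variables, $Q_\Sigma$ consists of $2M$ independent standard Gaussians. Under $Q_{\Sigma'}$, these coordinates are independent with variances $1+z_i$, where $|z_i|\le4\delta$.

Take $\theta=2\log N$, so that $\theta|z_i|\le1/2$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, each factor (3) is at most $\exp((\theta+\theta^2)z_i^2/2)$. Put $t=\max\{Q_\Sigma(\mathcal E),N^{-2}\}$. Hölder's inequality gives
$$Q_{\Sigma'}(\mathcal E)\le t^{\theta/(1+\theta)}e^{16M\theta\delta^2}\le (et)\,e^{1/8}\le4t.\qquad∎$$

### C. Proof of Lemma 2

Let $g_j$ be the conditional density of $Y_j$ given $Y_{<j}$, relative to the $j$th factor $\mu_j$ of $\mu$. Construct the pairs $(X_j,Y_j)$ in order, using a maximal coupling of $\mu_j$ and $g_j\mu_j$ given the past.

Given the first $j$ pairs, the law of $X_{>j}$ is fixed, and the law of $Y_{>j}$ depends only on $Y_{\le j}$. Therefore
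$$\Pr(X_j\ne Y_j\mid X,Y_{<j})=(1-g_j(X_j))_+,\qquad \Pr(X_j\ne Y_j\mid Y,X_{<j})=(1-1/g_j(Y_j))_+ .$$
By Jensen's inequality, the expectation of the $j$th summand in the lemma is at most
$$\mathbb E\int\frac{(g_j-1)^2}{\max\{g_j,1\}}\,d\mu_j\le2\,\mathbb E\int(g_j\log g_j-g_j+1)\,d\mu_j .$$
The last step is Taylor's theorem at $1$. Summing and applying the chain rule for relative entropy completes the proof. ∎

### D. Proof of Lemma 3

The inputs that produce a given transcript form a product set. Hence $\psi_{\mathcal I}\psi_{\mathcal J}=\psi_{\mathcal I\cup\mathcal J}\psi_\emptyset$ entrywise for disjoint $\mathcal I,\mathcal J$. These are unit vectors, so
$$\|\psi_{\mathcal I\cup\mathcal J}-\psi_\emptyset\|=\|\psi_{\mathcal I}-\psi_{\mathcal J}\|.$$
Add silent nodes until their total number is a power of two. For a partition into an even number $k$ of groups,
$$\sum_{i<j}\|\psi_{\mathcal I_i}-\psi_{\mathcal I_j}\|^2\le k\sum_i\|\psi_{\mathcal I_i}-\psi_\emptyset\|^2 .$$
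A uniformly random perfect matching contains each pair with probability $1/(k-1)$. We can therefore merge the groups in pairs while multiplying $\sum_i\|\psi_{\mathcal I_i}-\psi_\emptyset\|^2$ by at most $k/(k-1)$. Starting from singletons and repeating, the total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

### E. Proof of Theorem 1

Use only $s$ rows of the first node. Almost surely, $\mathbf A_{\mathcal S}$ is invertible for every set $\mathcal S$ of size $s$. The unique solution supported in $\mathcal S$ has coefficients
$$\mathbf x_{\mathcal S}+\mathbf A_{\mathcal S}^{-1}\mathbf A_{\mathcal S^c}\mathbf x_{\mathcal S^c}.$$
If $\mathbf x_{\mathcal S^c}=\mathbf 0$, this solution is $\mathbf x$. Otherwise it is a nondegenerate Gaussian vector given $\mathbf A_{\mathcal S}$, and has norm one with probability zero.

Thus the node identifies $\mathbf x$ almost surely. Writing its support and its coefficients to accuracy $\epsilon/\sqrt s$ takes $O(s\Lambda)$ bits. ∎

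### F. Proof of Theorem 2

Put $\mathbf e=\mathbf x-\hat{\mathbf x}$ and $w=\|\mathbf e\|$. Consider an iteration at whose start $w\le1$ and $\mathbf e$ is supported within the support of $\mathbf x$. This holds initially. We condition on the past throughout.

*Scale.* Before rounding, the written numbers have mean $w^2$ and sub-exponential norm $O(w^2)$. By Bernstein's inequality, except with probability $(\epsilon/N)^4$, no clipping occurs and
$$|\hat w^2-w^2|\le\delta w^2/20+\delta\epsilon^2/100 .$$
If the algorithm stops, then $w\le\epsilon$. Otherwise $w^2\ge\epsilon^2/5$, and $\omega=w/\hat w$ satisfies $|\omega^2-1|\le\delta/4$.

*Screen.* Let $\rho_j=e_j/w$. Given $\lambda$, the pair tested for index $j$ has law $Q_\Sigma$ with
$$\Sigma=\begin{pmatrix}1&\lambda\rho_j\omega\\ \lambda\rho_j\omega&\omega^2\end{pmatrix}.$$
If $e_j=0$, Lemma 1 bounds the nomination probability by $4/N$. The expected number of distinct nominees is therefore at most $s+4n_2$.

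An index $j^*$ maximizing $|e_j|$ has $|\rho_{j^*}|\ge\kappa$. With probability at least $\delta/8$, we have $\lambda\rho_{j^*}\in[\kappa-\delta/4,\kappa]$. In that case, $\Sigma$ is within $\delta$ of the covariance defining $Q_\kappa$, and both matrices dominate $\mathbf I/4$. Lemma 1 and $\beta\ge1/N>4/N^2$ give $Q_\Sigma(\mathcal Z)\ge\beta/4$.

Each node thus nominates $j^*$ with probability at least $\delta\beta/32$. The probability that none does is at most $(\epsilon/N)^4$.

*Estimate and update.* The variable $A_{1j}r_1$ has mean $e_j$ and sub-exponential norm $O(w)$. Rounding contributes at most $\kappa w/20$. By Bernstein's inequality and a union bound, except with probability $(\epsilon/N)^4$, every nominee satisfies
$$|\hat e_j-e_j|\le\kappa w/10 .$$
The chosen index then has $|e_j|\ge0.8\kappa w$, so it belongs to the support of $\mathbf x$. The update decreases $w^2$ by at least $(0.64-0.01)w^2/s\ge w^2/(2s)$.

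If no step fails, the final error is at most $\epsilon$. The probability of any failure is at most $3J(\epsilon/N)^4\le1/6$. The expected number of bits written up to termination or the first failed step is
$$O\big(J\Lambda\,[\,n_1+(s+n_2)n_3\,]\big)=O(s^3\Lambda^5/\beta).$$
Abort at six times this bound. Markov's inequality adds at most $1/6$ to the failure probability. ∎

### G. Proof of Lemma 4

Let $\mathbf g$ be standard Gaussian in $\mathbb R^s$. If every $|g_i|$ lies in $[1,1+1/(16\log N)]$, then $\mathbf g/\|\mathbf g\|\in\mathcal U$. Thus $\mathcal U$ has spherical probability at least $(40\log N)^{-s}$. It follows that
$$P_{\mathcal S}\le(40\log N)^sP_*,\tag{5}$$
where $P_*$ is defined like $P_{\mathcal S}$ with $\mathbf u$ uniform on the whole sphere.

Put $\mathbf H=\mathbf A_{\mathcal S}\mathbf A_{\mathcal S}^t$ and $z=1-\mathbf y^t\mathbf H^{-1}\mathbf y$. Since $M<s$, the projection of a uniform unit vector onto $M$ coordinates has a density. Its standard formula shows that $P_*$ has the following density relative to $P_0$:
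$$f_*=\frac{2^{M/2}\Gamma(s/2)}{\Gamma((s-M)/2)}\,e^{\|\mathbf y\|^2/2}(\det\mathbf H)^{-1/2}z^{(s-M-2)/2}\,\mathbf 1\{z>0\}.$$

We have $\mathbb E_0f_*^{2-\eta}=\mathbb E_{P_*}f_*^{1-\eta}$. By rotation invariance, we can compute the latter with $\mathbf u$ equal to the first basis vector. Then $\mathbf A_{\mathcal S}=[\mathbf y,\mathbf G]$, where $\mathbf G$ is an independent Gaussian $M\times(s-1)$ matrix, and
$$z=\det(\mathbf G\mathbf G^t)/\det\mathbf H\in(0,1].$$
Because $s-M-1\ge0$,
$$(\det\mathbf H)^{-1/2}z^{(s-M-2)/2}=\det(\mathbf G\mathbf G^t)^{-1/2}z^{(s-M-1)/2}\le\det(\mathbf G\mathbf G^t)^{-1/2}.$$

The determinant $\det(\mathbf G\mathbf G^t)$ is a product of independent $\chi_k^2$ variables for $k=s-M,\ldots,s-1$. The leading constant in $f_*$ equals $\prod_k\mathbb E\chi_k\le\prod_k\sqrt k$. By convexity,
$$\mathbb E(\chi_k^2/k)^{-(1-\eta)/2}\le\mathbb E|g_1|^{-(1-\eta)}\le2/\eta .$$
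Also, $\mathbb Ee^{(1-\eta)\|\mathbf y\|^2/2}=\eta^{-M/2}$. Hence $\mathbb E_0f_*^{2-\eta}\le(2\log^2N)^s$. Combining this with (5) proves the lemma. ∎

### H. Proof of Lemma 5

*Truncation.* Put $K=(WN)^2$ and $f'_{\mathcal S}=f_{\mathcal S}\mathbf 1\{f_{\mathcal S}\le K\}$. Lemma 4 and $\eta\le1/2$ give
$$\mathbb E_0(f_{\mathcal S}-f'_{\mathcal S})\le WK^{\eta-1}\le\frac1N,\qquad \mathbb E_0(f'_{\mathcal S})^2\le WK^\eta\le e^2W^2.\tag{6}$$
Define $q'$ like $q_1$, using the truncated densities. Let $\bar q$ and $\bar q'$ be the null conditional means of $q_1$ and $q'$ given $(\mathbf y,\mathbf a_1)$. Then $\bar q'\le\bar q=\mathbb E_{\mathbf u}h_{u_1}$. Since $(t-B/2)_+\le t^2/(2B)$,
$$(q_1-B)_+\le(q_1-q')+(\bar q-B/2)_++\frac{(q'-\bar q')^2}{2B_{\min}}.$$
We bound the expectations of the first two terms by (6) and convexity. It remains to prove $\mathbb E_0(q'-\bar q')^2\le V$.

*Two different supports.* Let $\mathcal T=\mathcal S\cap\mathcal S'$ have size $t<s$. Under $P_0$, the densities $f_{\mathcal S}$ and $f_{\mathcal S'}$ are independent given $(\mathbf y,\mathbf A_{\mathcal T})$. Each has conditional mean $\mathbb E_{\mathbf v}h_{\mathbf v}$, where $\mathbf v$ consists of the coefficients on $\mathcal T$.

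Fix two such vectors and let $\rho=\langle\mathbf v,\mathbf v'\rangle$. Averaging over one row of $\mathbf A_{\mathcal T}$ turns the product of the two conditional label densities into the standard bivariate normal density with correlation $\rho$, evaluated at $(y,y)$. Therefore
$$\mathbb E_0h_{\mathbf v}h_{\mathbf v'}=\left[\int\frac{e^{-y^2/(1+\rho)+y^2/2}}{\sqrt{2\pi(1-\rho^2)}}\,dy\right]^M=(1-\rho)^{-M}.$$
The coefficient bounds give $\rho\le\rho_t:=\min\{2t/s,\ 1-(s-t)/(2s)\}$. Thus
$$\mathbb E_0f'_{\mathcal S}f'_{\mathcal S'}\le(1-\rho_t)^{-s}.$$

*Summing over overlaps.* Among pairs of supports containing index 1, the fraction with overlap $t$ is at most $\binom{s-1}{t-1}D^{1-t}$. Pairs with $t=1$ have zero covariance given $(\mathbf y,\mathbf a_1)$. Using (6) for $t=s$, we obtain
$$\mathbb E_0(q'-\bar q')^2\le\sum_{t=2}^{s-1}\binom{s-1}{t-1}D^{1-t}(1-\rho_t)^{-s}+e^2W^2D^{1-s}.$$

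For $t\le s/4$, we have $(1-\rho_t)^{-s}\le e^{4t}$. For $s/4<t\le3s/4$, we have $(1-\rho_t)^{-s}\le8^s\le e^{9t}$. Since $s/D\le2N^{-1/3}$ and $N\ge N_0$, these terms contribute at most
$$e^9\sum_{k\ge1}(e^9s/D)^k=O(s/D).$$

For the remaining terms, use $1-\rho_t\ge1/(2s)$. If $s\le16$, they contribute $O(1/D)$ because $t\ge2$. If $s>16$, then $s\le\sqrt D$ and $4\le D^{1/8}$ bound their contribution by
$$(4s)^sD^{1-3s/4}\le D^{1-s/8}\le1/D.\qquad∎$$

### I. Proof of Lemma 6

For a bounded function $\varphi$ of the signal, let $\langle\varphi\rangle_{\mathcal S}$ be its conditional mean given the support $\mathcal S$, the fixed $\mathbf y$, and $\mathbf A_{\mathcal S}$. Use one regular conditional distribution for all $\varphi$. Given the support, the other columns are independent of the coefficients and of $\mathbf A_{\mathcal S}$. Hence
$$F_\varphi(\mathbf A)=D^{-s}\sum_{\mathcal S}f_{\mathcal S}\langle\varphi\rangle_{\mathcal S}$$
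satisfies
$$\mathbb E_\mu F_\varphi=\mathbb E_{\mathbf x}\varphi,\qquad \mathbb E_\mu[F_\varphi\mid\mathcal E]=\mathbb E_{\mathbf x}[\varphi r].$$

Choose $\varphi=(r-1)/(r+1)$, so that $|\varphi|\le1$. Put
$$\Delta=\mathbb E_{\mathbf x}\frac{(r-1)^2}{r+1}\ \ge\ \mathbb E_{\mathbf x}(\sqrt r-1)^2 .$$
This is finite because $r\le1/\mu(\mathcal E)$. Couple $\mathbf A\sim\mu(\cdot\mid\mathcal E)$ and $\mathbf A'\sim\mu$ by Lemma 2, with columns as coordinates. The relative entropy is $\log(1/\mu(\mathcal E))$. Our choice of $\varphi$ gives both
$$\mathbb E[F_\varphi(\mathbf A)-F_\varphi(\mathbf A')]=\Delta,\qquad \mathbb E[F_{\varphi^2}(\mathbf A)+F_{\varphi^2}(\mathbf A')]=\Delta.\tag{7}$$

Define the following functions of the matrix:
$$\alpha_j=D^{-s}\sum_{\mathcal S\ni j}f_{\mathcal S}\langle|\varphi|\rangle_{\mathcal S},\qquad \gamma_j=D^{-s}\sum_{\mathcal S\ni j}f_{\mathcal S}\langle\varphi^2\rangle_{\mathcal S}.$$
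The term of $F_\varphi$ indexed by $\mathcal S$ depends only on the columns in $\mathcal S$. Therefore
$$F_\varphi(\mathbf A)-F_\varphi(\mathbf A')\le\sum_j\mathbf 1\{\mathbf a_j\ne\mathbf a'_j\}\,[\alpha_j(\mathbf A)+\alpha_j(\mathbf A')].\tag{8}$$

We have $\alpha_j\le q_j/D$ and $\sum_j\gamma_j=sF_{\varphi^2}$. The Cauchy–Schwarz inequality gives $\alpha_j^2\le q_j\gamma_j/D$. Set $\tilde\alpha_j=\alpha_j\min\{1,B/q_j\}$, with value zero if $q_j=0$. Then, pointwise,
$$\sum_j(\alpha_j-\tilde\alpha_j)\le R,\qquad \sum_j\tilde\alpha_j^2\le\frac{sB}DF_{\varphi^2}.\tag{9}$$

Take expectations in (8). Replacing $\alpha_j$ by $\tilde\alpha_j$ costs at most $\mathbb E[R(\mathbf A)+R(\mathbf A')]$. What remains is
$$\mathbb E\sum_j\left[\Pr(\mathbf a_j\ne\mathbf a'_j\mid\mathbf A)\,\tilde\alpha_j(\mathbf A)+\Pr(\mathbf a_j\ne\mathbf a'_j\mid\mathbf A')\,\tilde\alpha_j(\mathbf A')\right].$$
Apply the Cauchy–Schwarz inequality, followed by Lemma 2, (9) and (7). We obtain
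$$\Delta\le\sqrt{\frac{2sB}D\log\frac1{\mu(\mathcal E)}}\ \sqrt\Delta+\mathbb E_\mu[R\mid\mathcal E]+\mathbb E_\mu R .$$
The inequality $\sqrt{t\Delta}\le(t+\Delta)/2$ completes the proof. ∎

### J. Proof of Theorem 3

Condition on all label vectors $\mathbf Y=(\mathbf y_1,\ldots,\mathbf y_L)$. Their law is the same under the null and under every signal. The matrices producing a transcript $\pi$ form a product set $\prod_l\mathcal E_{l,\pi}$.

Define $\psi_{\mathcal I}$ as in Lemma 3, with null law $\mu$ and alternative law $P_{\mathbf x}^{\mathbf y_l}$ at node $l$. If $\mu(\mathcal E_{l,\pi})=0$, Lemma 4 gives $\mathbb E_{\mathbf x}P_{\mathbf x}^{\mathbf y_l}(\mathcal E_{l,\pi})=0$. Transcripts of null probability zero therefore contribute nothing, and
$$\mathbb E_{\mathbf x}\|\psi_{\{l\}}-\psi_\emptyset\|^2=\mathbb E_0\left[\mathbb E_{\mathbf x}\big(\sqrt{r_{l,\pi}(\mathbf x)}-1\big)^2\,\Big|\,\mathbf Y\right],$$
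where $r_{l,\pi}$ is the ratio in Lemma 6 for $\mathcal E_{l,\pi}$. Apply that lemma with $B=B(\mathbf y_l)$. We average its terms separately.

By independence of the nodes, $\mu(\mathcal E_{l,\pi})$ is the product of the null conditional probabilities of the bits written by node $l$, each given $\mathbf Y$ and the preceding board. A bit has entropy at most $\log2$. Hence
$$\mathbb E_0\left[\log\frac1{\mu(\mathcal E_{l,\pi})}\,\Big|\,\mathbf Y\right]\le(\log2)\,\mathbb E_0[b_l\mid\mathbf Y].$$

Under the null, $\mu(\cdot\mid\mathcal E_{l,\pi})$ is the law of $\mathbf A_l$ given $(\mathbf Y,\pi)$. After averaging over $\pi$ and $\mathbf Y$, both expectations of $R$ therefore become $\mathbb E_0R$. By symmetry among the $sD$ indices, $\mathbb E_0R=s\,\mathbb E_0(q_1-B)_+$.

Lemma 3 now gives
$$\mathbb E_{\mathbf x,\mathbf Y}\|\psi_{\{1,\ldots,L\}}-\psi_\emptyset\|^2\le\frac{6s}D\sum_l\mathbb E_0[B(\mathbf y_l)b_l]+16Ls\,\mathbb E_0(q_1-B)_+ .\tag{10}$$

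Under the null, $\hat{\mathbf x}$ is independent of $\mathbf x$. It cannot be within $1/2$ of both $\mathbf x$ and $-\mathbf x$, so it succeeds with probability at most $1/2$. The average total variation distance between the two transcript laws is thus at least $1/6$. That distance is at most the Euclidean distance between the square-root vectors. By Jensen's inequality, the left side of (10) is at least $1/36$. ∎

### K. Proof of Theorem 4

At least one bit is necessary and $\beta\ge1/N$. By adjusting $c$, we may therefore assume that $N$ exceeds a sufficiently large constant.

Take a protocol of cost $C$ satisfying (1), and fix its randomness so that it succeeds with probability at least $2/3$ under the prior. Along each transcript, rename the nodes in the order in which they first speak. Their data are independent and identically distributed given $\mathbf x$, so this preserves all transcript probabilities. We may thus take $L\le C$.

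Every event $\mathcal E$ satisfies
$$Q_\kappa(\mathcal E)\le\beta+\beta NQ_0(\mathcal E).$$
If $Q_0(\mathcal E)\le1/N$, this follows from Definition 1. Otherwise, apply that definition to the test that rejects on $\mathcal E$ with probability $1/(NQ_0(\mathcal E))$.

Lemma 1, with a sign change of the column if necessary, now gives
$$Q_v(\mathcal E)\le5\beta+4\beta NQ_0(\mathcal E)\qquad\text{whenever }\big||v|-\kappa\big|\le\delta .$$
Choose $B=8\beta N\ge8$ and $\mathcal E=\{h_v>B/2\}$. This yields $\mathbb E_0(h_v-B/2)_+\le5\beta$.

We next show that $V=O(s^2\beta)$. Its first term satisfies $s/D\le2s^2\beta$. For large $N$, we have $W^2\le D^{s/8}$, so its second term is at most $e^2D^{1-7s/8}$. For $s\ge3$, this is at most $e^2/D=O(s\beta)$. For $s=2$, it is $O(N^{-3/4})$, which is $O(\beta)$ by Proposition 1.

Lemma 5 gives $\mathbb E_0(q_1-B)_+=O(s^2\beta)$. Substituting in Theorem 3,
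$$\frac1{36}\le\frac{6sB}DC+O(Cs^3\beta)=O(Cs^3\beta).\qquad∎$$

### L. Proof of Theorem 5

It suffices to treat $s=2$ and large $N$. Give each observation to its own node, so that $M=1$ and $L=n$. On each pass, a node reads the previous memory state from the board and writes the next one. Then $b_l=pb$. Fix the learner's randomness as in the preceding proof.

Choose
$$B(y)=4\log^8N\cdot\begin{cases}e^{y^2/2},&y^2\le2\log N,\\ 1,&\text{otherwise.}\end{cases}$$
Integration against the Gaussian density gives $\mathbb E_0B=O(\log^9N)$.

For $\big||v|-\kappa\big|\le\delta$, we have $h_v\le(1-v^2)^{-1/2}e^{y^2/2}\le2e^{y^2/2}$. Consequently,
$$\mathbb E_0(h_v-B/2)_+\le Q_v(y^2>2\log N)\le2/N .$$
For $s=2$, we also have $V=O(N^{-1}\log^{16}N)$. Lemma 5 therefore gives $\mathbb E_0(q_1-B)_+=O(N^{-1}\log^8N)$. Theorem 3 becomes
$$\frac1{36}\le O\!\left(\frac{pnb\log^9N}{N}\right).\qquad∎$$

## References

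[1] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *Proc. COLT*, 2015.

[2] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[3] Y. Zhang, J. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," in *Proc. NIPS*, 2013.

[4] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NIPS*, 2014.

[5] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," in *Proc. COLT*, 2018.

[6] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

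[7] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[8] G. Kol, R. Raz, and A. Tal, "Time-space hardness of learning sparse parities," in *Proc. STOC*, 2017.

[9] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

[11] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[12] J. D. Lee, Q. Liu, Y. Sun, and J. E. Taylor, "Communication-efficient sparse regression," *J. Mach. Learn. Res.*, vol. 18, 2017.

[13] J. Wang, M. Kolar, N. Srebro, and T. Zhang, "Efficient distributed learning with sparsity," in *Proc. ICML*, 2017.

[14] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," in *Proc. COLT*, 2016.

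[15] R. Fonseca and B. Nadler, "Distributed sparse linear regression under communication constraints," arXiv:2301.04022.

[16] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[17] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403.

[18] K. Marton, "A measure concentration inequality for contracting Markov chains," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[20] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.
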